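\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}

\begin{document}

\title{Fixed-Time Convergence for Nonconvex-Nonconcave Min-Max Problems under a Near-Optimal Coupling Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much coupling saddle-point dynamics can tolerate when the objective satisfies only the two-sided Polyak-{\L}ojasiewicz (PL) inequality, with moduli $\mu_1,\mu_2$. Garg and Baranwal obtained fixed-time convergence when the mixed derivative is bounded by $c<\frac12\min\{\mu_1,\mu_2\}$. It is shown that the same dynamics converge in fixed time whenever $c<\max\{K\sqrt{\mu_1\mu_2},\mu_1,\mu_2\}$, where $K\approx2.9906$ solves an explicit scalar equation. The saddle point need not be unique. A version of the result holds on every product of open convex sets, and for that version $K$ is optimal. On the whole space, a periodic orbit shows that $K$ cannot be replaced by any number above $4$. The proof compares each player's trajectory with time shifts of the opponent's trajectory, which leads to a variational problem that can be solved exactly.
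\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:prob}
\min_x\max_yF(x,y),
\end{equation}
with no convexity assumed in $x$ and no concavity in $y$. Such problems arise in zero-sum games, robust estimation and adversarial learning. A common substitute for strong convexity is the Polyak-{\L}ojasiewicz (PL) inequality \cite{karimi}, whose two-sided form for \eqref{eq:prob} is due to \cite{yang}. The basic continuous-time method is the saddle-point dynamics (SPD), in which $x$ descends and $y$ ascends along the gradient.

Under the two-sided PL inequality, descent-ascent converges linearly if one player is sufficiently faster than the other, both in discrete time \cite{yang} and in continuous time \cite{doan}. The authors in \cite{rankawat} obtain coupling-dependent linear rates for a different algorithm, which maintains approximate best responses. Without such modifications, convergence can fail. Mourrat \cite{mourrat} constructs a two-sided PL function whose SPD has periodic orbits, and Ha \cite{ha} determines the order of the time-scale ratio needed under a one-sided PL inequality. These works do not determine how strong the coupling must be for the unmodified SPD to fail.

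Fixed-time stability (FxTS) \cite{polyakov} asks for a convergence time that is bounded uniformly in the initial condition. FxTS flows for convex-concave problems appear in \cite{gargpanagou,baranwal}. The work closest to this paper is that of Garg and Baranwal \cite{source}. They show fixed-time convergence of a normalized SPD for two-sided PL functions with moduli $\mu_1,\mu_2$, provided the mixed derivative is bounded by $c<\frac12\min\{\mu_1,\mu_2\}$.

We keep their dynamics and weaken this condition to
\begin{equation}\label{eq:cond}
c<\bar c:=\max\{K\sqrt{\mu_1\mu_2},\ \mu_1,\ \mu_2\},\qquad K\approx2.9906 .
\end{equation}
The admissible range grows by a factor of at least $5.98\sqrt{\max_i\mu_i/\min_i\mu_i}$. The entries $\mu_1,\mu_2$ in \eqref{eq:cond} reflect the known time-scale separation mechanism of \cite{yang,doan}; the main contribution is the entry $K\sqrt{\mu_1\mu_2}$. We prove that $K$ is optimal when the hypotheses may be imposed on any product of open convex sets. For functions on the whole space we show that the best constant lies in $[K,4]$, but we do not determine it exactly.

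\section{Problem Formulation and Preliminaries}
\noindent\textbf{Notation}: The sets $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ are open and convex, and $F\in C^1(X\times Y,\mathbb R)$. The \emph{global case} is $X=\mathbb R^n$, $Y=\mathbb R^m$, which is the setting of \cite{source}. Matrices carry the spectral norm. We write $z=(x,y)$, $g=\|\nabla F\|$, and
\[
\Phi(x)=\sup_{y\in Y}F(x,y),\quad \Psi(y)=\inf_{x\in X}F(x,y),\quad A=F-\Psi,\quad B=\Phi-F,\quad V=A+B .
\]
Along a trajectory, $g(t)$ stands for $g(z(t))$. Note that $A,B\geq0$, and that $\Psi(y)\le\Phi(x)$ for every $x$ and $y$. A point is a \emph{saddle point} if $A=B=0$ there.

\begin{Definition}[\textbf{Two-sided PL inequality} \cite{yang}]
The function $F$ is two-sided PL with moduli $\mu_1,\mu_2>0$ if $\|\nabla_xF\|^2\geq2\mu_1A$ and $\|\nabla_yF\|^2\geq2\mu_2B$ on $X\times Y$.
\end{Definition}

With $\mu=\min\{\mu_1,\mu_2\}$, this gives
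\begin{equation}\label{eq:gap}
V\le g^2/(2\mu).
\end{equation}
Hence every stationary point is a saddle point. The semicontinuous functions $\Phi,\Psi$ are also locally bounded, so they can be integrated along continuous paths. The \emph{nominal} SPD is
\begin{equation}\label{eq:nom}
\dot x=-\nabla_xF(x,y),\qquad\dot y=\nabla_yF(x,y).
\end{equation}
Solutions are not assumed to be unique, and all convergence statements apply to every solution.

\begin{Problem}
Find how large the coupling between $x$ and $y$ may be if a normalization of \eqref{eq:nom} is to reach a saddle point within a prescribed time, for every two-sided PL function with given moduli and every initial condition.
\end{Problem}

We use the FxTS criterion in the following scalar form, which follows by separating variables.

\begin{Lemma}[\cite{polyakov}]\label{lem:pol}
Let $k_1,k_2>0$ and $0<\kappa_1<1<\kappa_2$. If a $C^1$ function $U>0$ satisfies $\dot U\le-k_1U^{\kappa_1}-k_2U^{\kappa_2}$ on $[t_1,t_2)$, then $t_2-t_1<\frac1{k_1(1-\kappa_1)}+\frac1{k_2(\kappa_2-1)}$.
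\end{Lemma}

Next, we define $K$. The function $\mathcal E(u)=\tanh u+u\sech^2u$ has derivative $2(1-u\tanh u)\sech^2u>0$ on $[0,1]$, with $\mathcal E(0)=0$ and $\mathcal E(1)>1$. For $\epsilon\in(0,1]$, let $u\in(0,1)$ solve $\mathcal E(u)=\epsilon$, and set
\begin{equation}\label{eq:phi}
\varphi(\epsilon)=\Big(\frac{1+\epsilon}{1-\epsilon\tanh u}\Big)^2-1 .
\end{equation}
This function is continuous and strictly increasing, with $\varphi(0^+)=0$ and $\varphi(1)>3$.

\begin{Definition}
The constant $K$ is the unique solution of $\varphi(1/K)=1$. Numerically, $u\approx0.17044$ and $K\approx2.9906$.
\end{Definition}

The function $\varphi$ comes from the following inequality for curves.

\begin{Lemma}\label{lem:curve}
(a) For each $\epsilon\in(0,1]$ there are $L,I>0$, continuous in $\epsilon$, with the following property. Let $G$ be a $\nu$-Lipschitz map from $[0,L]$ to a real Hilbert space, let $f(\sigma)=\int_0^\sigma\langle G(s),G(0)\rangle ds$, and let $a\in\mathbb R$. If
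\begin{equation}\label{eq:obst}
\|G(\sigma)\|^2\geq2\epsilon\,(a+f(\sigma))\qquad\text{for all }\sigma\in[0,L],
\end{equation}
then
\begin{equation}\label{eq:curve}
f(L)\geq\varphi(\epsilon)\,a+I\,(\|G(0)\|^2-\nu^2).
\end{equation}
(b) For some $a>0$, there is a $1$-Lipschitz planar curve $G=(P,R)$ satisfying \eqref{eq:obst} with $G(0)=(1,0)$, $P\geq0$, $P(L)=0$ and $f(L)=\varphi(\epsilon)a$.

\noindent(c) If $\epsilon_1,\epsilon_2\in(0,1]$ and $\epsilon_1\epsilon_2=K^{-2}$, then $\varphi(\epsilon_1)\varphi(\epsilon_2)\geq1$.
\end{Lemma}
\noindent See Appendix \ref{app:curve} for the proof.

\section{Main results}
We first treat the nominal SPD and then its fixed-time normalization, under the following hypothesis.

\begin{Assumption}\label{as}
The function $F$ is two-sided PL with moduli $\mu_1,\mu_2$, and the maps $\nabla_xF(x,\cdot)$ and $\nabla_yF(\cdot,y)$ are $c$-Lipschitz for all $x\in X$ and $y\in Y$.
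\end{Assumption}

\begin{Remark}
For $F\in C^2$, the Lipschitz condition says that $\|\nabla_{x,y}F\|\le c$. The hypothesis of \cite{source} is the global case of Assumption \ref{as}, together with $F\in C^{1,1}$ and $c<\mu/2$. We assume neither existence nor uniqueness of saddle points or best responses.
\end{Remark}

Both convergence theorems rest on one estimate.

\begin{Lemma}[\textbf{Energy bound}]\label{lem:energy}
There is an absolute constant $C_\star$ with the following property. Suppose that Assumption \ref{as} and \eqref{eq:cond} hold, and put
\[
\Lambda=\frac{C_\star}{\mu\,(1-c/\bar c)^2}.
\]
Then every solution $z:[0,\tau]\to X\times Y$ of \eqref{eq:nom} satisfies
\begin{equation}\label{eq:Eloc}
\int_0^\tau g(t)^2dt\le\Lambda\max\{g(0)^2,g(\tau)^2\}.
\end{equation}
In the global case, it satisfies
\begin{equation}\label{eq:Eglob}
\int_0^\tau g(t)^2dt\le\Lambda\,g(0)^2 .
\end{equation}
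\end{Lemma}
\noindent See Appendix \ref{app:energy} for the proof.

\begin{Remark}
The idea is easiest to see on a nonconstant periodic orbit, with $c=1$ and $\mu_1,\mu_2\le1$. Let $a$ and $b$ be the integrals of $A$ and $B$ over a period. Since $F$ returns to its initial value, $\dot x$ and $\dot y$ have equal $L^2$ norms. Lemma \ref{lem:curve}, applied to the $L^2$-valued curve $G(\sigma)=\nabla_xF(x(\cdot),y(\cdot+\sigma))$, shows that the maximizer would gain at least $\varphi(\mu_1)a$ by playing its own trajectory ahead of time. It cannot gain more than $b$. Thus $b\geq\varphi(\mu_1)a$, and likewise $a\geq\varphi(\mu_2)b$, which forces $\varphi(\mu_1)\varphi(\mu_2)\le1$. The use of time shifts is in the spirit of Zames--Falb multipliers \cite{zames}.
\end{Remark}

\begin{Theorem}\label{thm:nom}
In the global case, suppose that Assumption \ref{as} and \eqref{eq:cond} hold. Then every maximal solution of \eqref{eq:nom} exists for all $t\geq0$ and converges to a saddle point $z^*$, with
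\[
\|z(t)-z^*\|\le\int_t^\infty\|\dot z\|\,ds\le2\Lambda\,g(0)\,e^{-t/(2\Lambda)} .
\]
\end{Theorem}
\begin{proof}
For a solution on $[0,\tau]$, let $W(t)=\int_t^\tau g^2ds$. Applying \eqref{eq:Eglob} from time $t$ gives $W\le\Lambda g^2=-\Lambda\dot W$. Hence $W(t)\le\Lambda g(0)^2e^{-t/\Lambda}$. While $W>0$, we have $\|\dot z\|=g\le-\sqrt\Lambda\,\dot W/\sqrt W$, and once $W=0$ the solution is at rest. Therefore
\[
\int_t^\tau\|\dot z\|\,ds\le2\sqrt{\Lambda W(t)}\le2\Lambda g(0)e^{-t/(2\Lambda)} .
\]
The bound does not depend on $\tau$, so the solution exists for all time and has a limit. Since $g^2$ is integrable, the limit is stationary, and hence a saddle point.
\end{proof}

The FxTS-SPD of \cite{source} can be written as
\begin{equation}\label{eq:fx}
\dot x=-\rho(g)\nabla_xF,\qquad\dot y=\rho(g)\nabla_yF,\qquad\rho(g)=c_1g^{-\frac{p_1-2}{p_1-1}}+c_2g^{-\frac{p_2-2}{p_2-1}},
\end{equation}
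with $c_1,c_2>0$ and $1<p_2<2<p_1$. The right-hand side is set to zero where $g=0$, which makes it continuous. The main result follows.

\begin{Theorem}\label{thm:main}
Suppose that Assumption \ref{as} and \eqref{eq:cond} hold, and let
\[
T=2\Lambda\left(\frac{p_1-1}{c_1(p_1-2)}+\frac{p_2-1}{c_2(2-p_2)}\right).
\]
(a) In the global case, every maximal solution of \eqref{eq:fx} exists for all $t\geq0$, reaches a saddle point by time $T$, and stays there. Its length is at most $2\Lambda g(0)$, so every saddle point is Lyapunov stable.

\noindent(b) For general $X$ and $Y$, every solution $z:[0,2T]\to X\times Y$ of \eqref{eq:fx} reaches a saddle point.
\end{Theorem}
\noindent See Appendix \ref{app:main} for the proof. Any prescribed settling time is obtained by scaling $c_1$ and $c_2$. The next result, proved in Section \ref{sec:cases}, limits further improvement.

\begin{Theorem}\label{thm:sharp}
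Let $\mu_1=\mu_2=\mu$.

\noindent(a) If $c>K\mu$, there are a strip $X=Y\subset\mathbb R^2$ and a smooth $F$ satisfying Assumption \ref{as} for which \eqref{eq:fx} has a solution $z:[0,\infty)\to X\times Y$ with $g$ constant and positive. Thus $K$ is optimal in Theorem \ref{thm:main}(b).

\noindent(b) If $c>4\mu$, there is a smooth $F$ on $\mathbb R^2\times\mathbb R^2$ satisfying Assumption \ref{as}, with a unique saddle point, for which \eqref{eq:nom} and \eqref{eq:fx} have a nonconstant periodic solution.
\end{Theorem}

\begin{Remark}[\textbf{Unequal time scales}]
For $\gamma>0$, the function $F(x,\sqrt\gamma\,y)$ has constants $(\mu_1,\gamma\mu_2,\sqrt\gamma\,c)$. In the original variables, its FxTS-SPD is
\[
\dot x=-\rho(g_\gamma)\nabla_xF,\qquad\dot y=\gamma\rho(g_\gamma)\nabla_yF,\qquad g_\gamma^2=\|\nabla_xF\|^2+\gamma\|\nabla_yF\|^2 .
\]
By Theorem \ref{thm:main}, this system converges in fixed time if $c<\max\{K\sqrt{\mu_1\mu_2},\mu_1/\sqrt\gamma,\sqrt\gamma\mu_2\}$. Hence any finite coupling is handled by $\gamma>c^2/\mu_2^2$, a ratio of the quadratic order familiar from \cite{yang,doan}. If $c<K\sqrt{\mu_1\mu_2}$, then \emph{every} ratio works. Conversely, by Theorem \ref{thm:sharp}, the ratio $\gamma=\mu_1/\mu_2$ can fail on strips when $c>K\sqrt{\mu_1\mu_2}$, and on the whole space when $c>4\sqrt{\mu_1\mu_2}$.
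\end{Remark}

\section{Case studies}\label{sec:cases}
We give three analytical examples. The first compares \eqref{eq:cond} with the earlier condition, and the other two prove Theorem \ref{thm:sharp}.

Consider robust least squares, $F=\|Dx-y\|^2-\lambda\|y-y_0\|^2$ with $\lambda>1$. Let $s_+$ and $s_-$ be the largest and smallest nonzero singular values of $D\neq0$. Then $\mu_1=2s_-^2$, $\mu_2=2(\lambda-1)$ and $c=2s_+$. The condition $c<\mu/2$ forces $s_+>2$, and therefore $\lambda>5$. Condition \eqref{eq:cond} holds as soon as $s_+/s_-<K\sqrt{\lambda-1}$, whatever the scale or rank of $D$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Multiplying $F$ by a positive constant scales $c$ and $\mu$ equally, so we may assume $c>1$ and $\mu<\epsilon:=1/K$. Take $P,R,a$ from Lemma \ref{lem:curve}(b). Then $f'=P$ and $f(L)=a$. Extend $f$ and $R$ as constants beyond $L$, and then as odd functions on $\mathbb R$. The curve $(f',R)$ is $1$-Lipschitz, $|f|\le a$, and $f'^2+R^2\geq2\epsilon(a+|f|)$.

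Fix $\epsilon'\in(\mu,\epsilon)$ and convolve $f$ and $R$ with a sufficiently narrow, even, nonnegative mollifier. Since $a>0$, we obtain smooth odd functions with bounded derivatives such that
\[
|f|\le a,\qquad f''^2+R'^2\le1,\qquad f'^2+R^2\geq2\epsilon'(a+|f|),\qquad f'(0)>0 .
\]
On $X=Y=\mathbb R\times(-\delta,\delta)$, define
\[
F(x,y)=f(\sigma)+(x_2+y_2)R(\sigma)-x_2y_2f''(\sigma),\qquad\sigma=y_1-x_1 .
\]
Up to errors that are uniformly $O(\delta)$,
\[
F=f,\qquad\nabla_xF=(-f',R),\qquad\nabla_yF=(f',R),\qquad\nabla_{x,y}F=\begin{bmatrix}-f''&-R'\\R'&-f''\end{bmatrix}.
\]
This matrix has norm at most $1$, and $A,B\le a+|f|+O(\delta)$. Hence Assumption \ref{as} holds for small $\delta$. On the line $x_1=y_1$, $x_2=y_2=0$, the field \eqref{eq:nom} is exactly $\dot x=\dot y=(f'(0),0)$. This line is therefore traversed at constant speed by \eqref{eq:fx}, with $g=\sqrt2f'(0)$.
\end{proof}

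This function has no saddle point in $X\times Y$, and we do not know whether it extends to the whole space with the same constants. For the global case we instead twist a convex-concave quadratic by a diffeomorphism, which gives a hidden convex-concave game in the sense of \cite{hidden}. We then reduce its coupling by Parrott's matrix completion \cite{parrott}.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
By scaling, assume $c>4$ and $\mu<1$. Identify $\mathbb R^2$ with $\mathbb C$ and write $x=re^{i\alpha}$, $y=se^{i\beta}$. Let $\omega:\mathbb R\to[0,1/\sqrt2]$ be smooth and supported in $[1-\delta,1+\delta]$, with $\omega(1)=1/\sqrt2$. Put
\[
\chi(r)=\int_1^r\frac{\omega(v)}v\,dv=O(\delta),\qquad h(x)=xe^{i\chi(|x|)} .
\]
Then $h$ is a smooth diffeomorphism. In orthonormal polar frames its derivative is $J(\omega(r))$, where $J(\omega)=\left[\begin{smallmatrix}1&0\\\omega&1\end{smallmatrix}\right]$. The singular values of $J(\omega)$ have product $1$ and difference $\omega$, so they lie in $[1/\sqrt2,\sqrt2]$. With $\vartheta=\alpha-\beta+\chi(r)-\chi(s)$, let
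\begin{equation}\label{eq:F0}
F_0=r^2-s^2+\sqrt8\,rs\cos\vartheta=|h(x)+\sqrt2h(y)|^2-3s^2=3r^2-|h(y)-\sqrt2h(x)|^2 .
\end{equation}
The last two expressions show that $F_0$ is two-sided PL with moduli $1$, and that the origin is its only saddle point.

In polar frames, $\nabla_{x,y}F_0=M(\vartheta,\omega(r),\omega(s))$, where
\[
M(\vartheta,\omega_1,\omega_2)=\sqrt8\,J(\omega_1)^\intercal\begin{bmatrix}\cos\vartheta&\sin\vartheta\\-\sin\vartheta&\cos\vartheta\end{bmatrix}J(\omega_2).
\]
On the square $(\omega_1,\omega_2)\in[0,1/\sqrt2]^2$, we have $\|M\|\le4$ whenever $\omega_1\omega_2=0$. Let $m_{ij}(\vartheta)$ be the entries of $M$ at the vertex $\omega_1=\omega_2=1/\sqrt2$. The second row of $M$ does not depend on $\omega_1$, and the second column does not depend on $\omega_2$. Hence $|m_{12}|,|m_{21}|\le d:=(16-m_{22}^2)^{1/2}$, and $d\geq\sqrt8$. The matrix
\[
\begin{bmatrix}m_{12}/d&0\\0&1\end{bmatrix}\begin{bmatrix}-m_{22}&d\\d&m_{22}\end{bmatrix}\begin{bmatrix}m_{21}/d&0\\0&1\end{bmatrix}
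\]
thus has norm at most $4$. It equals $[m_{ij}]+\frac12N(\vartheta)e_1e_1^\intercal$ for a smooth $2\pi$-periodic function $N$ that does not depend on $\delta$. Now $\tilde M=M+\omega_1\omega_2N(\vartheta)e_1e_1^\intercal$ is affine in each $\omega_i$ and has norm at most $4$ at all four vertices. So $\|\tilde M\|\le4$ on the whole square.

Fix a smooth cutoff $\zeta$, supported in $[0.9,1.1]$ and equal to $1$ near $1$. For small $\delta$, the function $k=\chi\zeta$ satisfies $k(1)=0$, $k=O(\delta)$ and $k'=\omega+O(\delta)$. Define
\[
F=F_0+F_1,\qquad F_1=k(r)k(s)N(\alpha-\beta).
\]
Then $\nabla_{x,y}F=\tilde M(\vartheta,\omega(r),\omega(s))+O(\delta)$, and both $F_1$ and $\nabla F_1$ are uniformly $O(\delta)$. On the support of $F_1$, both $|h(x)+\sqrt2h(y)|$ and $|h(y)-\sqrt2h(x)|$ are at least $0.9\sqrt2-1.1>0$. By \eqref{eq:F0}, for small $\delta$ the perturbation leaves $\Phi$, $\Psi$ and the saddle set unchanged, and $F$ is two-sided PL with moduli $1-O(\delta)$. Thus Assumption \ref{as} holds.

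Finally, consider the circle $r=s=1$, $\alpha-\beta=\pi/2$. There $\nabla F_1=0$, and \eqref{eq:nom} reads
\[
\dot r=\dot s=-2+\sqrt8\,\omega(1)=0,\qquad\dot\alpha=\dot\beta=\sqrt8 .
\]
The circle is therefore a periodic orbit of \eqref{eq:nom}. Since $g=4$ on it, it is also a periodic orbit of \eqref{eq:fx}.
\end{proof}

\section{Conclusions}
The normalized SPD of \cite{source} converges in fixed time for all couplings below $\max\{K\sqrt{\mu_1\mu_2},\mu_1,\mu_2\}$, with $K\approx2.9906$. The nominal SPD converges exponentially in the same range. The constant $K$ is optimal on products of convex sets and is within a factor $1.34$ of optimal on the whole space. The exact whole-space constant remains open, as does the exact threshold for unequal moduli at equal time scales.

\appendices

\section{Proof of Lemma \ref{lem:curve}}\label{app:curve}
\begin{proof}
The extremal curve is a catenary followed by a circular arc. With $\mathcal E(u)=\epsilon$, set
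\[
r=\cosh^2u,\qquad\sigma_1=\sinh u,\qquad\theta_1=\arccos(-\tanh u),\qquad L=\sigma_1+r\theta_1 .
\]
Writing $\theta=(L-\sigma)/r$, define
\begin{align*}
P&=\sqrt{1+\sigma^2},&R&=\arsinh\sigma,&w&=1+\varphi(\epsilon)&&\text{on }[0,\sigma_1],\\
P&=r\sin\theta,&R&=r(\epsilon+\cos\theta),&w&=\Big(\frac{1+\epsilon}{1+\epsilon\cos\theta}\Big)^2&&\text{on }[\sigma_1,L].
\end{align*}
At $\sigma_1$, both lines give $(P,R)=(\cosh u,u)$, $(P',R')=(\tanh u,\sech u)$ and the same value of $w$. Thus $(P,R)$ is a $C^1$ curve of unit speed, with $P'(0)=P(L)=0$ and $R>0$ on $(0,L]$. The weight $w$ is Lipschitz and nonincreasing, with $w(L)=1$. Put
\[
\lambda=\tfrac12wP\geq0,\qquad\ell=-\frac{w'}{2\epsilon}\geq0,\qquad I=\int_0^L\lambda\,d\sigma .
\]
Both $L$ and $I$ are positive and continuous in $\epsilon$. The functions $\lambda P'$ and $\lambda R'$ are Lipschitz, and away from $\sigma_1$ they satisfy
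\begin{equation}\label{eq:EL}
(\lambda P')'+\ell P=\tfrac12w,\qquad(\lambda R')'+\ell R=0 .
\end{equation}
On the catenary, this holds because $\ell=0$, $PP'=\sigma$ and $PR'=1$. On the arc, the two left-hand sides equal $\frac12(w+Z\sin\theta)$ and $\frac12Z\cos\theta$, where
\[
Z=(\cos\theta+1/\epsilon)\frac{dw}{d\theta}-2w\sin\theta=0 .
\]

(a) Let $e=G(0)$ and write $G=Pe+H$, so that $H$ is Lipschitz and $H(0)=0$. Consider
\[
\mathcal J=\int_0^L\big(\lambda\|G'\|^2-\ell\|G\|^2+w\langle G,e\rangle\big)\,d\sigma .
\]
Expand and integrate by parts, using \eqref{eq:EL}, $H(0)=0$ and $\lambda(L)=P'(0)=0$. The terms linear in $H$ cancel, and $\int_0^L(\lambda P'^2-\ell P^2+wP)\,d\sigma=I$. Hence
\[
\mathcal J=I\|e\|^2+\int_0^L\big(\lambda\|H'\|^2-\ell\|H\|^2\big)\,d\sigma .
\]
The second equation in \eqref{eq:EL} gives the classical Picone identity
\[
\lambda\|H'\|^2-\ell\|H\|^2=\lambda\Big\|H'-\frac{R'}RH\Big\|^2+\Big(\lambda\frac{R'}R\|H\|^2\Big)' .
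\]
The last term integrates to zero, since $\lambda(L)=0$ and $\|H\|^2/R=O(\sigma)$ as $\sigma\to0$. So $\mathcal J\geq I\|e\|^2$.

On the other hand, \eqref{eq:obst} gives $-\ell\|G\|^2\le w'(a+f)$. Since $\langle G,e\rangle=f'$ and $\|G'\|\le\nu$,
\[
\mathcal J\le I\nu^2+\int_0^L\big(w(a+f)\big)'d\sigma=I\nu^2+f(L)-\varphi(\epsilon)a .
\]
The two bounds yield \eqref{eq:curve}.

(b) Take $G=(P,R)$, so that $f'=P$, and let $Q=P^2+R^2-2\epsilon f$. At $\sigma=\sinh v\le\sigma_1$, we have $Q'=2(\mathcal E(v)-\epsilon)\cosh v\le0$. On the arc, $Q'=0$. Thus \eqref{eq:obst} holds with $a=Q(L)/(2\epsilon)$, with equality wherever $\ell\neq0$. Since $H=(0,R)$ and $\|G'\|=1$, both bounds on $\mathcal J$ are equalities. Hence $f(L)=\varphi(\epsilon)a$, and in particular $a>0$.

(c) With $v=\tanh u$,
\[
\frac\epsilon v=1+\frac{(1-v^2)\artanh v}v=2-\sum_{j\geq1}\frac{2v^{2j}}{4j^2-1},
\]
which is a positive concave function of $\log v$. So $\log\epsilon$ is concave and increasing in $\log v$, and therefore $\log v$ is convex in $\log\epsilon$. By \eqref{eq:phi}, $\varphi$ is a convergent sum of monomials $\epsilon^iv^j$, $i,j\geq0$, with nonnegative coefficients. Each monomial is log-convex in $\log\epsilon$, hence so is the sum. This gives $\varphi(\epsilon_1)\varphi(\epsilon_2)\geq\varphi(\sqrt{\epsilon_1\epsilon_2})^2=1$.
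\end{proof}

\section{Proof of Lemma \ref{lem:energy}}\label{app:energy}
\begin{proof}
We allow the two players to stop at different times $\tau_1,\tau_2\in[0,\infty)$. A \emph{stopped path} is a continuous map $z:\mathbb R\to X\times Y$, constant on $(-\infty,0]$, such that
\begin{itemize}
\item $\dot x=-\nabla_xF(z)$ on $(0,\tau_1)$, and $x$ is constant on $[\tau_1,\infty)$;
\item $\dot y=\nabla_yF(z)$ on $(0,\tau_2)$, and $y$ is constant on $[\tau_2,\infty)$.
\end{itemize}
Put $p=-\dot x$ and $q=\dot y$. Norms and inner products of functions of time are taken in $L^2$. Let $g_0,A_0,B_0,V_0$ denote values at $z(0)$, and set
\begin{gather*}
E=\|p\|^2+\|q\|^2,\qquad\Delta=F(x(\tau_1),y(\tau_2))-F(z(0))=\|q\|^2-\|p\|^2,\\
a=\int_0^{\tau_1}A(z(t))\,dt,\qquad b=\int_0^{\tau_2}B(z(t))\,dt .
\end{gather*}
We claim that, for an absolute constant $C_0$, every stopped path satisfies
\begin{equation}\label{eq:claim}
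E\le\frac{C_0}{(1-c/\bar c)^2}\Big(\frac{g_0^2}{\bar c}+|\Delta|\Big).
\end{equation}
Replacing $F$ by $F/\bar c$ and rescaling time divides each of $E,\Delta,g_0,c,\mu_1,\mu_2$ by $\bar c$. In Steps 1--3 we may therefore assume $c<\bar c=1$.

\emph{Step 1: Time shifts.} Fix $L>0$. For $\sigma\in[0,L]$, define $G(\sigma)\in L^2([-L,\tau_1],\mathbb R^n)$ and $f_0(\sigma)$ by
\[
G(\sigma)(t)=\nabla_xF(x(t),y(t+\sigma)),\qquad f_0(\sigma)=\int_0^\sigma\langle G(s),p\rangle\,ds .
\]
Minkowski's inequality gives $\|y(\cdot+\sigma)-y(\cdot+\sigma')\|\le|\sigma-\sigma'|\,\|q\|$, so $G$ is $c\|q\|$-Lipschitz. Also, $G(0)$ equals $p$ on $(0,\tau_1)$ and equals $\nabla_xF(z(0))$ on $[-L,0]$.

First consider
\[
\mathcal A(\sigma)=\int_{-L}^{\tau_1}A(x(t),y(t+\sigma))\,dt=\int_{\sigma-L}^{\sigma+\tau_1}\big[F(x(t-\sigma),y(t))-\Psi(y(t))\big]dt .
\]
In the second form, the term involving $\Psi$ depends on $\sigma$ only through the limits of integration. Hence $\mathcal A$ is absolutely continuous, and almost everywhere
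\[
\mathcal A'(\sigma)=\langle G(\sigma),p\rangle+A(x(\tau_1),y(\tau_1+\sigma))-A_0\geq f_0'(\sigma)-A_0 .
\]
Since $\mathcal A(0)=a+LA_0$, the PL inequality in $x$ gives
\begin{equation}\label{eq:low}
\|G(\sigma)\|^2\geq2\mu_1\mathcal A(\sigma)\geq2\mu_1(a+f_0(\sigma)).
\end{equation}

Next consider
\[
\mathcal B(\sigma)=\int_{-\sigma}^{\tau_2-\sigma}\big[\Phi(x(t))-F(x(t),y(t+\sigma))\big]dt\geq0,
\]
which is absolutely continuous for the same reason, with $\mathcal B(0)=b$. Integrating $\frac d{dt}F(x(t),y(t+\sigma))$ over $\mathbb R$ shows that
\[
\int_{-\sigma}^{\tau_2-\sigma}\nabla_yF(x(t),y(t+\sigma))^\intercal q(t+\sigma)\,dt=\langle G(\sigma),p\rangle+\Delta .
\]
Thus, almost everywhere,
\[
\mathcal B'(\sigma)=B_0-B(x(\tau_2-\sigma),y(\tau_2))-f_0'(\sigma)-\Delta .
\]
Since $B\geq0$ and $\mathcal B(L)\geq0$, we obtain
\begin{equation}\label{eq:up}
f_0(L)\le b+L\Big(\frac{g_0^2}{2\mu_2}+|\Delta|\Big).
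\end{equation}

Passing to $\tilde F(y,x)=-F(x,y)$ exchanges $\mu_1$ with $\mu_2$ and $a$ with $b$, and it preserves $E$, $g_0$ and $|\Delta|$. We use this symmetry in the next two steps.

\emph{Step 2: The case $\max\{\mu_1,\mu_2\}=1$.} By symmetry, assume $\mu_2=1$, and take $L=1$. The Lipschitz bound on $G$ gives
\[
f_0(1)\geq\|p\|^2-\frac c2\|p\|\|q\|\geq\frac{E-\Delta}2-\frac{cE}4 .
\]
The PL inequality in $y$ gives $b\le\frac12\|q\|^2=\frac14(E+\Delta)$. Substituting in \eqref{eq:up} yields $(1-c)E\le2g_0^2+7|\Delta|$, which implies \eqref{eq:claim}.

\emph{Step 3: The case $\max\{\mu_1,\mu_2\}<1$.} Now $\mu_1\mu_2=K^{-2}$, so both moduli lie in $[K^{-2},1]$. On this interval the quantities $L,I,\varphi$ of Lemma \ref{lem:curve} lie between positive absolute constants. Below, $C$ denotes absolute constants, and $S=g_0^2+g_0\sqrt E+|\Delta|$.

Take $L$ and $I_1$ from Lemma \ref{lem:curve} with $\epsilon=\mu_1$, and let $f(\sigma)=\int_0^\sigma\langle G(s),G(0)\rangle ds$. The function $G(0)-p$ is orthogonal to $p$ and has norm at most $\sqrt Lg_0$. Moreover, $\|G(\sigma)-G(0)\|\le L\sqrt E$. Hence, on $[0,L]$,
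\[
|f-f_0|\le\eta:=L^2g_0^2+L^{5/2}g_0\sqrt E\le CS .
\]
By \eqref{eq:low}, Lemma \ref{lem:curve}(a) applies with $a-\eta$ in place of $a$ and with $\nu=c\|q\|$. Since $\|G(0)\|\geq\|p\|$, it gives
\[
f_0(L)+\eta\geq\varphi(\mu_1)(a-\eta)+I_1(\|p\|^2-c^2\|q\|^2).
\]
We have $\|p\|^2-c^2\|q\|^2\geq\frac12(1-c^2)E-|\Delta|$. Combining this with \eqref{eq:up}, and then using the symmetry, we obtain
\begin{align*}
b-\varphi(\mu_1)a&\geq\tfrac12I_1(1-c^2)E-CS,\\
a-\varphi(\mu_2)b&\geq\tfrac12I_2(1-c^2)E-CS,
\end{align*}
where $I_2$ corresponds to $\epsilon=\mu_2$. Multiply the first inequality by $\varphi(\mu_2)$ and add the second. The left-hand side becomes $(1-\varphi(\mu_1)\varphi(\mu_2))a$, which is nonpositive by Lemma \ref{lem:curve}(c). Therefore $(1-c)E\le CS$. The bound $Cg_0\sqrt E\le\frac{1-c}2E+\frac{C^2g_0^2}{2(1-c)}$ now proves \eqref{eq:claim}.

\emph{Step 4: Bounding $\Delta$.} Return to the original scale, set $C_\star=2C_0$, and note that $\bar c\geq\mu$. A solution of \eqref{eq:nom} on $[0,\tau]$ defines a stopped path with $\tau_1=\tau_2=\tau$ and $E=\int_0^\tau g^2dt$. Every value of $\Psi$ is at most every value of $\Phi$, so $|\Delta|\le V(z(0))+V(z(\tau))$. Thus \eqref{eq:gap} and \eqref{eq:claim} give \eqref{eq:Eloc}.

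In the global case, we let one player continue. By symmetry, assume $F(z(\tau))\geq F(z(0))$, and fix $\delta>0$. Freeze $y$ at $\tau_2=\tau$, and let $x$ follow a gradient descent trajectory of $F(\cdot,y(\tau))$. Such a trajectory exists by Peano's theorem. It exists for all time, because $\int\|\dot x\|^2dt\le A(z(\tau))$ along it. By the PL inequality, $F$ decreases along it to
\[
\Psi(y(\tau))\le\Phi(x(0))\le F(z(0))+V_0 .
\]
Let $\tau_1\geq\tau$ be the first time at which $F\le F(z(0))+V_0+\delta$. The resulting stopped path has $0\le\Delta\le V_0+\delta$ and $E\geq\int_0^\tau g^2dt$. Applying \eqref{eq:claim} and \eqref{eq:gap}, and letting $\delta\to0$, gives \eqref{eq:Eglob}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Let $z$ solve \eqref{eq:fx} on an interval $[t_1,t_2]$ on which $g>0$. In the time variable $\int_{t_1}^t\rho(g)\,ds$, it solves \eqref{eq:nom}. The energy of this nominal solution between $z(t)$ and $z(t_2)$ is
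\[
W(t)=\int_t^{t_2}\rho(g)g^2\,ds=\int_t^{t_2}\big(c_1g^{2\kappa_1}+c_2g^{2\kappa_2}\big)ds,\qquad\kappa_i=\frac{p_i}{2(p_i-1)},
\]
where $0<\kappa_1<1<\kappa_2$. Suppose that
\begin{equation}\label{eq:W}
W(t)\le\Lambda g(t)^2\qquad\text{on }[t_1,t_2].
\end{equation}
Then $U=W/\Lambda$ is positive on $[t_1,t_2)$ and satisfies $\Lambda\dot U\le-c_1U^{\kappa_1}-c_2U^{\kappa_2}$. Lemma \ref{lem:pol} gives $t_2-t_1<T$.

(a) In the global case, \eqref{eq:W} always holds by \eqref{eq:Eglob}. While $g>0$, the path has length at most $2\Lambda g(0)$ by Theorem \ref{thm:nom}, so it cannot escape to infinity. Hence $g$ vanishes by time $T$, and the point reached is a saddle point by \eqref{eq:gap}.

The solution cannot leave this point. Otherwise there would be $t_1<t_2$ with $g(t_1)=0$ and $g>0$ on $(t_1,t_2]$. Letting $t\downarrow t_1$ in $W(t)\le\Lambda g(t)^2$ would then contradict the fact that $W$ is positive and decreasing on $(t_1,t_2)$. Lyapunov stability follows from the length bound and the continuity of $g$.

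(b) Suppose that $g>0$ on $[0,2T]$, and let $t_*$ minimize $g$ on this interval. By \eqref{eq:Eloc}, inequality \eqref{eq:W} holds on $[0,t_*]$, so $t_*<T$. For $t\geq t_*$, \eqref{eq:Eloc} likewise gives $\int_{t_*}^t\rho(g)g^2ds\le\Lambda g(t)^2$. The same scalar argument in reversed time yields $2T-t_*<T$, a contradiction. So $g$ vanishes somewhere on $[0,2T]$, and the solution reaches a saddle point.
\end{proof}

\end{document}
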